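# The Price of Weak Indirect Supervision

Claude

*Autonomous unpublished manuscript*

## Abstract

In Weak Indirect Supervision (WIS), a classifier for $k$ unseen labels is trained from noisy sources that predict other labels, with the help of a graph of label relations. We determine the worst-case cost of this indirectness when no label model is assumed and the end model may be misspecified. Let $\mathrm{OPT}$ be the least error in a finite class $\mathcal H$. Suppose that for each pair of unseen labels, some seen label subsumes one and excludes the other. This condition is necessary.

For sources that err independently at known, fixed rates, we learn a randomized classifier with error $\frac32\mathrm{OPT}+\varepsilon$, or a member of $\mathcal H$ with error $2\,\mathrm{OPT}+\varepsilon$. This takes $O(\log|\mathcal H|/\varepsilon^2)$ unlabeled examples, whatever the size of the graph. Beating either constant on all such graphs takes $\exp(\Theta(k^{1/3}))$ examples. The usual two-stage approach, which synthesizes labels from the votes alone and then minimizes empirical risk, does far worse: once the sample size $m$ exceeds a polynomial threshold, its best factor is $\Theta(1+\sqrt k/(\log m)^{3/2})$.

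We also find the exact optimal factor for sources whose errors are unknown and arbitrarily dependent, with rates at most $\eta<1/2$. For randomized classifiers and $0<\eta\le1/6$ it is $(3-4\eta)/(2-4\eta)$.

## 1 Introduction

Weak supervision replaces hand labels with the votes of noisy sources (Ratner et al., 2016). Zhang et al. (2022) extended it to sources that cannot output any target label. For example, a product tagger for *sofa*, *bed* and *desk* might reuse existing detectors for *upholstered* and *bedroom furniture*. These detectors are *indirect labeling functions* (ILFs). A *label graph* records which labels exclude, overlap or subsume one another.

The promise of WIS is that these relations can stand in for clean labels at a statistical cost comparable to supervised learning. Zhang et al. support it with a bound that assumes, among other things, that their graphical label model is correct and that the features say nothing about the label beyond what the votes say. The second assumption rules out any end model that improves on the ideal label model. The first supplies information that a label graph does not contain, since the graph does not say how often overlapping labels occur together.

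We remove both assumptions and ask two questions. (1) *How close to the best classifier in a class can we get from the votes and the label graph?* (2) *Can we get there by creating a training set?*

The first question has an exact answer, and it does not depend on the number of labels. The answer to the second is no. A vote reliably compares two labels when one of them is correct, and may be arbitrary otherwise. As a result, a nearly perfect classifier and a nearly useless one can have almost the same joint distribution with the votes. Our algorithms instead read each vote relative to the predictions that are competing on that example.

**Summary of Contributions.** The results below concern finite classes and graphs that pass the test in the last item.

- For independent ILFs with known error rates, we attain the factors $3/2$ and $2$ with a sample size independent of the graph (Theorem 2). Any smaller constants require $\exp(\Omega(k^{1/3}))$ examples on some graphs (Theorem 4), and $\exp(O(k^{1/3}))$ suffice on all.
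- For the same ILFs, we determine up to constants the best factor of a label model followed by empirical risk minimization (Theorem 1). At polynomial sample sizes it is $\tilde\Theta(\sqrt k)$.
- For ILFs with unknown, dependent errors of rate at most $\eta<1/2$, we give the optimal factors for every $\eta$ (Theorems 3 and 5).
- We give an exact test for when a label graph supports learning without a label model (Proposition 1).

**Table 1.** Optimal $\alpha$ in the guarantee $\mathrm{err}\le\alpha\,\mathrm{OPT}+\varepsilon$, in the worst case over graphs that pass the test.

| Method | Known independent errors, $\mathrm{poly}(k)\le m\le e^{o(k^{1/3})}$ | Unknown errors at most $\eta$ |
|---|---|---|
| Label model, then risk minimization | $\Theta(\sqrt k/(\log m)^{3/2})$ | not studied |
| Any learner, deterministic classifier | $2$ | $1+1/(1-2\eta)$ |
| Any learner, randomized classifier | $3/2$ | $\alpha(\eta)$, Eq. (3) |

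## 2 Related Work

**Weak Supervision:** The setting is due to Zhang et al. (2022), who build on the label relations of Deng et al. (2014). Yu et al. (2022) prove generic identifiability of a parametric model of partial labelers. Joint training of label and end models has been explored empirically (Hayes et al., 2022). We prove a separation between joint and two-stage training.

**Indirect Supervision:** A known, invertible transition from labels to observations gives an unbiased loss (Natarajan et al., 2013; van Rooyen and Williamson, 2018). We use this correction for single seen labels, but in WIS the transition from unseen labels is unknown. The closest general theory is that of Wang et al. (2020). It allows unknown, instance-dependent transitions under a separation condition, and assumes $\mathrm{OPT}=0$. Our test is a separation condition for label graphs, and our bounds allow any $\mathrm{OPT}$. Counting violated relations, as in output codes (Allwein et al., 2000), gives the factor $k-1$.

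**Hypothesis Selection and Online Learning:** Our factor-2 rule is modeled on minimum distance estimation (Yatracos, 1985). In density estimation the optimal proper and improper factors are 3 and 2 (Bousquet et al., 2019). Choosing a prediction and a reward estimate together against exponential weights follows Blackwell (1956), Lattimore and György (2021), and Xu and Zeevi (2023).

**Population Recovery:** The exponent $1/3$ comes from estimating the probability of one string under bit-flip noise (De et al., 2017; Polyanskiy et al., 2017). We need a version in which that probability is either zero or nearly one, and prove it by moment matching. Our two-stage lower bound also draws on the hybrid argument of Beigel (1994).

## 3 Preliminary: Weak Indirect Supervision

**Definitions and notations.** Let $\mathcal Y$ be the set of $k\ge2$ unseen labels and $\mathcal S$ the finite set of seen labels. An example is a tuple $(X,Y,Z,\Lambda)$. Here $X$ is the feature vector, $Y\in\mathcal Y$ is the target, $Z\in\{0,1\}^{\mathcal S}$ says which seen labels apply, and $\Lambda\in\{0,1\}^{\mathcal S}$ holds the ILF votes. The learner receives $m$ independent copies of $(X,\Lambda)$.

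**Label Graph.** The graph $G$ says, for each two labels, whether they are exclusive, they overlap, or one strictly subsumes the other. We assume that some family of distinct nonempty sets has these relations, and that the unseen labels are pairwise exclusive.

A pair $(y,z)$ is *legal* if the set $\{y\}\cup\{s:z_s=1\}$ contains no two exclusive labels and contains every label that subsumes one of its members. Our only assumption on $(X,Y,Z)$ is that $(Y,Z)$ is almost surely legal.

**Definition 1 (Separating graph).** A *witness* for two unseen labels is a seen label that subsumes one and is exclusive to the other. The graph is *separating* if every pair of unseen labels has a witness.

Fix a witness $s(y,y')$ for each unordered pair. The events $Y=y$ and $Y=y'$ force opposite values of $Z_{s(y,y')}$. Any $z\in\{0,1\}^{\mathcal S}$ therefore defines a tournament on $\mathcal Y$, in which $y$ *beats* $y'$ if $z_{s(y,y')}$ is the value forced by $y$. In the tournament of $Z$, the true label beats every other label.

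**Indirect Labeling Functions.** We consider two noise models.

- *Calibrated ILFs.* Given $(X,Y,Z)$, the votes are independent and $\Lambda_s$ has mean $p_{s,Z_s}$. The rates are known and satisfy $p_{s,1}-p_{s,0}\ge\gamma>0$. We speak of *$\eta$-flip ILFs* when $p_{s,0}=\eta$ and $p_{s,1}=1-\eta$ for all $s$.
- *$\eta$-bounded ILFs.* We know only that $\Pr(\Lambda_s\ne Z_s\mid X,Y)\le\eta<1/2$ for each $s$. Errors may depend on the instance and on one another. This covers multiclass ILFs, read as one vote per label.

For calibrated ILFs, put $\hat Z_s=(\Lambda_s-p_{s,0})/(p_{s,1}-p_{s,0})$. Let $\hat a_s(y)=\hat Z_s$ if $s$ subsumes $y$, and $\hat a_s(y)=1-\hat Z_s$ if $s$ is exclusive to $y$. Then
$$|\hat a_s(y)|\le1/\gamma,\qquad \mathbb E[\hat a_s(y)\mid X,Y,Z]=\mathbf 1\{Z_s\text{ is the value forced by }y\}.\tag{1}$$

**The goal.** A randomized classifier $q$ maps each $x$ to a distribution on $\mathcal Y$, and has error $\mathrm{err}(q)=1-\mathbb E[q_Y(X)]$. Given a finite class $\mathcal H$ of deterministic classifiers, we compete with $\mathrm{OPT}=\min_{h\in\mathcal H}\mathrm{err}(h)$. For a confidence parameter $\delta\in(0,1)$, write
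$$\varepsilon_m=\sqrt{\ln(2|\mathcal H|/\delta)/m}.$$

## 4 Training an End Model

### 4.1 A Baseline: Creating a Training Set

A *label model* maps the $m$ vote vectors to cost vectors $c_1,\dots,c_m\in\mathbb R^{\mathcal Y}$. It may be randomized and may even know the data distribution, but it does not see the features. The end model minimizes $\sum_tc_t(h(X_t))$ over $\mathcal H$. Probabilistic training labels are the case $c_t(y)=1-p(y\mid\Lambda_t)$. Reweighting, filtering and loss correction based on the votes are also covered.

**Theorem 1.**

(a) *Let $G$ be separating and the ILFs calibrated. For every integer $D\ge1$ and $\varepsilon\in(0,1)$ there is a label model with the following property. If $m\ge Ck\,e^{(6+\gamma^{-2})D}\varepsilon^{-2}\ln(2|\mathcal H|/\delta)$, where $C$ is absolute, then with probability at least $1-\delta$ every minimizer has error at most*
$$\big(1+\sqrt k/D^{3/2}\big)\,\mathrm{OPT}+\varepsilon.$$

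(b) *For every $\eta\in(0,1/2)$ there is a constant $C_\eta$ with the following property. Suppose $m\ge k\ge4$ and $\omega:=C_\eta(\ln m)^{3/2}/\sqrt k\le1/2$. Then there are a separating graph with at most $k$ unseen labels, a distribution with $\eta$-flip ILFs, and a class with $\ln|\mathcal H|=O(k)$ and $\mathrm{OPT}\le\omega$, on which every label model fails: with probability at least $1/4$, some minimizer has error at least $1/3$.*

Fix the noise level and $\varepsilon\le1/6$. Once $m$ exceeds a polynomial in $k$, $1/\varepsilon$ and $\ln(2|\mathcal H|/\delta)$, we can take $D$ proportional to $\ln m$ in (a). The two parts then match.

### 4.2 Learning with a Referee

We replace the label model with a rule that also sees the current candidates' predictions, summarized by a distribution $w$ on $\mathcal Y$.

**Definition 2 (Referee).** An *$(\alpha,B)$-referee* assigns to each $w$ a distribution $q=q(w)$ on $\mathcal Y$, and rewards $r_y=r_y(\Lambda;w)$ for the labels with $w_y>0$. All rewards lie in a fixed interval of length $B$, and
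$$\mathbb E[r_y\mid X,Y]\ge\mathbf 1\{Y=y\}(\alpha-q_y),\qquad \mathbb E\Big[\sum_yw_yr_y\,\Big|\,X,Y\Big]\le\alpha-1.\tag{2}$$

**Algorithm 1.** Let $\pi_1$ be uniform on $\mathcal H$, and put $\beta=\sqrt{8\ln|\mathcal H|/m}\,/B$. For $t=1,\dots,m$:

1. Let $w_t(x)$ be the distribution of $h(x)$ when $h\sim\pi_t$.
2. Set $\pi_{t+1}(h)\propto\pi_t(h)\exp\big(\beta\,r_{h(X_t)}(\Lambda_t;w_t(X_t))\big)$.

Output $\bar q(x)=\frac1m\sum_tq(w_t(x))$.

**The Three-Label Referee.** For calibrated ILFs, we draw a set $S$ of at most three labels that contains each $y$ with probability $\min(1,3w_y)$. To do so, lay disjoint half-open intervals of these lengths in $[0,3)$. Select those hit by $U$, $U+1$ or $U+2$, where $U$ is uniform on $[0,1)$. This is systematic sampling (Madow, 1949).

Let $W(y,S)=\{s(y,y'):y'\in S\setminus\{y\}\}$, a set of at most two witnesses. Define
$$r_y=\frac1{2w_y}\,\mathbb E_S\Big[\mathbf 1\{y\in S\}\prod_{s\in W(y,S)}\hat a_s(y)\Big].$$
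Let $q$ be any distribution with $q_y\ge\big(\frac32-\frac1{2w_y}\big)_+$ whenever $w_y>0$.

**Generalization Error Bound.** All proofs are in the appendices.

**Theorem 2.** *Let $G$ be separating and the ILFs calibrated. Each of the following holds with probability at least $1-\delta$.*

(a) *Algorithm 1 with the three-label referee satisfies $\mathrm{err}(\bar q)\le\frac32\mathrm{OPT}+6\varepsilon_m/\gamma^2$.*

(b) *The selection rule of App. A.4 returns $\hat h\in\mathcal H$ with $\mathrm{err}(\hat h)\le2\,\mathrm{OPT}+4\varepsilon_m/\gamma$.*

**Interpreting the Bound.** Apart from the noise margin $\gamma$, the statistical term is the usual one for supervised learning. The number of labels, the shape of the graph and the class frequencies do not appear. On the instance of Theorem 1(b) with $m=k^2$, Algorithm 1 has error $\tilde O(k^{-1/2})$, while every two-stage method risks error $1/3$.

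### 4.3 Unknown Accuracies

For $j\ge1$, let
$$i_j=\lfloor2\eta(j-1)\rfloor+1,\qquad n_j=\frac{i_j(i_j+1)}{2\,(i_j-\eta(j-1))}.$$
Define
$$\alpha(\eta)=\sup_{j\ge2}\ \frac{j^2-n_j}{j\,(j-n_j)}.\tag{3}$$
Informally, $n_j/j$ is the largest probability that each of $j$ labels can claim from one distribution of votes. We show that $\alpha(\eta)\le\frac1{1-2\eta}+\frac12$, and that $\alpha(\eta)=\frac{3-4\eta}{2-4\eta}$ for $\eta\le1/6$.

**Theorem 3.** *Let $G$ be separating and the ILFs $\eta$-bounded. Each of the following holds with probability at least $1-\delta$.*

(a) *Algorithm 1 with the referee of App. A.3 satisfies $\mathrm{err}(\bar q)\le\alpha(\eta)\,(\mathrm{OPT}+4\varepsilon_m)$.*

(b) *The selection rule of App. A.4 returns $\hat h\in\mathcal H$ with $\mathrm{err}(\hat h)\le\big(1+\frac1{1-2\eta}\big)\mathrm{OPT}+\frac{2\varepsilon_m}{1-2\eta}$.*

## 5 Distinguishability of Unseen Labels

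**A Testable Condition.** Within their parametric model, Zhang et al. (2022) distinguish two unseen labels whenever some seen label relates to them differently. Without that model, the difference must be a witness.

**Proposition 1.** *If $G$ is not separating, then every learner has expected error at least $1/2$ on some instance with $|\mathcal H|=2$, $\mathrm{OPT}=0$ and noiseless ILFs, whatever $m$ is.*

**Limits on Separating Graphs.** A label can win its comparisons with its main rivals and still be wrong, because the truth is one of many rare labels. This possibility forces all four of our factors.

**Theorem 4.** *Fix $\eta\in(0,1/2)$ and $1\le\alpha<3/2$. There are $c,\varepsilon>0$ such that, for all large $k$, some separating graph with at most $k$ unseen labels and some class of two constant classifiers have the following property. Every learner with $m\le\exp(ck^{1/3})$ has expected error at least $\alpha\,\mathrm{OPT}+\varepsilon$ on some distribution with $\eta$-flip ILFs.*

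*For learners that output deterministic classifiers, the same holds for every $1\le\alpha<2$, with the error bound holding with probability at least $1/3$.*

The exponent is tight. For fixed $\gamma$ and $\alpha>1$, Theorem 1(a) attains the factor $\alpha$ with $D=O(k^{1/3})$. When accuracies are unknown, no sample size helps.

**Theorem 5.** *Fix $\eta\in(0,1/2)$ and $1\le\alpha<\alpha(\eta)$. There are $\varepsilon>0$, a separating graph and a class of constant classifiers with the following property. Every learner, for every $m$, has expected error at least $\alpha\,\mathrm{OPT}+\varepsilon$ on some distribution with $\eta$-bounded ILFs.*

*For learners that output deterministic classifiers, the same holds for every $1\le\alpha<1+\frac1{1-2\eta}$, with the error bound holding with probability at least $1/2$.*

## 6 Conclusion

One witness per pair of unseen labels allows learning at the supervised rate, up to an approximation factor that we have determined exactly in two noise models. With calibrated ILFs, no training set built from the votes alone comes close to that factor at polynomial sample sizes. Our lower bounds are worst-case, and particular graphs can be easier. Our algorithms enumerate $\mathcal H$, and we have not studied efficient implementations or run experiments.

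# Supplementary Materials

Appendix A proves the guarantees for our algorithms. Appendix B proves the lower bounds for arbitrary learners. Appendix C treats two-stage methods.

## A Proofs of Theorems 2 and 3

Throughout, $h^*\in\mathcal H$ attains $\mathrm{OPT}$.

### A.1 From a Referee to an End Model

**Lemma 1.** *With an $(\alpha,B)$-referee, Algorithm 1 satisfies $\mathrm{err}(\bar q)\le\alpha\,\mathrm{OPT}+2B\varepsilon_m$ with probability at least $1-\delta$.*

*Proof.* Write $q^t(x)=q(w_t(x))$. Using the rewards of round $t$, let
$$\Delta_t=r_{h^*(X_t)}-\sum_yw_t(X_t)_y\,r_y\in[-B,B].$$
The subtracted term is the mean reward of $h\sim\pi_t$. The regret bound for exponential weights (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2) gives $\sum_t\Delta_t\le B\sqrt{m\ln|\mathcal H|/2}$ for every sequence of rewards.

Given the past, $w_t(X_t)$ is a function of $X_t$. So (2) applies, and
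$$\begin{aligned}\mathbb E[\Delta_t\mid\text{past}]&\ge\mathbb E\big[\mathbf 1\{h^*(X)=Y\}(\alpha-q^t_Y(X))\big]-(\alpha-1)\\&\ge\alpha(1-\mathrm{OPT})-(1-\mathrm{err}(q^t))-(\alpha-1)\\&=\mathrm{err}(q^t)-\alpha\,\mathrm{OPT}.\end{aligned}$$
By the Azuma–Hoeffding inequality, with probability at least $1-\delta$ these conditional means sum to at most $\sum_t\Delta_t+B\sqrt{2m\ln(1/\delta)}$. Divide by $m$, and use the linearity of $\mathrm{err}$ and $\sqrt{a/2}+\sqrt{2b}\le2\sqrt{a+b}$. ∎

### A.2 Proof of Theorem 2(a)

We show that the three-label rule is a $(3/2,\,3/\gamma^2)$-referee.

First, $q$ exists. The bound $(\frac32-\frac1{2w_y})_+$ is at most 1, and is positive only if $w_y>1/3$. At most two labels qualify. If two do, their bounds sum to $3-\frac12(1/w_y+1/w_{y'})\le1$.

Next, $\Pr(y\in S)\le3w_y$ and (1) give $|r_y|\le3/(2\gamma^2)$. By (1) and conditional independence,
$$\mathbb E[r_y\mid X,Y,Z]=\frac1{2w_y}\Pr_S\big(y\in S\text{ and }y\text{ beats the rest of }S\text{ in the tournament of }Z\big).$$
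This is nonnegative. For $y=Y$ it equals $\min(\frac32,\frac1{2w_y})\ge\frac32-q_y$. At most one member of $S$ beats the rest, so $\sum_yw_y\mathbb E[r_y\mid X,Y,Z]\le\frac12$. Thus (2) holds, and Lemma 1 finishes the proof. ∎

### A.3 Proof of Theorem 3(a)

**The numbers $n_j$.** Fix $j\ge2$, and write $a=\eta(j-1)$, $i=i_j$ and $n=n_j$. Then $i-1\le2a<i\le j-1$, which implies $i\le n<i+1\le j$. Let $I_j$ be the random variable on $\{i,i+1\}$ with mean $n$. Then
$$\mathbb E\binom{I_j}2=in-\frac{i(i+1)}2=\eta(j-1)\,n.\tag{4}$$
By Jensen's inequality, $n\le1+2\eta(j-1)$. Hence the $j$-th term of (3) satisfies
$$1+\frac{(j-1)n}{j(j-n)}\le\frac1{1-2\eta}+\frac1j.$$
In particular, $\alpha:=\alpha(\eta)$ is finite.

The term $j=2$ equals $1+1/(2-4\eta)$. For $\eta\le1/6$ it dominates the displayed bound for all $j\ge4$. It also dominates the term $j=3$, which is then $1+1/(3-9\eta)$. This proves the claims after (3).

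**Tests.** For a tournament $T$, a set $J\subseteq\mathcal Y$ of size $j\ge1$ and $y\in J$, let $\ell_{y,J}(T)$ count the members of $J$ that beat $y$. Put
$$\varphi_{y,J}(T)=\frac{(i_j-\ell_{y,J}(T))_+}{i_j-\eta(j-1)}\in[0,2].$$
These tests have two properties.

(i) If $T$ is the tournament of $\Lambda$, then $\mathbb E[\varphi_{y,J}\mid X,Y]\ge\mathbf 1\{Y=y\}$. Indeed, the true label loses each comparison with conditional probability at most $\eta$.

(ii) For every $T$, we have $\sum_{y\in J}\varphi_{y,J}(T)\le n_j$. Indeed, suppose $d$ labels have positive numerators. They suffer $\binom d2$ losses among themselves. So the numerators sum to at most $d\,i_j-\binom d2\le i_j(i_j+1)/2$.

**A finite game.** Fix $w$. The minimizer picks a label $\hat y$ and, for every $y$, a set $J_y\ni y$. The maximizer picks a tournament $T$. The payoff is
$$\sum_yw_y\,(\alpha-\mathbf 1\{\hat y=y\})\,\varphi_{y,J_y}(T).$$
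We claim that the value is at most $\alpha-1$.

Given a distribution of $T$, choose each $J_y$ to minimize $\mathbb E\varphi_{y,J}$, and call the minimum $v_y$. The choice $J=\{y\}$ shows that $v_y\le1$. By (ii), $\sum_{y\in J}v_y\le n_{|J|}$ for every nonempty $J$.

Let $q'_y=(\alpha-(\alpha-1)/v_y)_+$, with $q'_y=0$ if $v_y=0$. Suppose $q'$ has $j$ positive entries. If $j\le1$, their sum is at most 1. Otherwise the inequality of arithmetic and harmonic means, followed by (3), gives
$$\sum_yq'_y\le j\alpha-(\alpha-1)j^2/n_j\le1.$$
Draw $\hat y$ from any distribution that dominates $q'$. Since $(\alpha-q'_y)v_y\le\alpha-1$ for every $y$, the expected payoff is at most $\alpha-1$. This proves the claim.

By the minimax theorem, some mixed strategy has payoff at most $\alpha-1$ against every $T$. Let $q$ be its distribution of $\hat y$. Let $r_y$ be its average of $(\alpha-\mathbf 1\{\hat y=y\})\varphi_{y,J_y}$, evaluated at the tournament of $\Lambda$. Then $r_y\in[0,2\alpha]$. Property (i) gives the first half of (2), and the payoff bound gives the second. Apply Lemma 1. ∎

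### A.4 Proof of Theorems 2(b) and 3(b)

For $\eta$-bounded ILFs, let $b(y,y')$ indicate that $y$ beats $y'$ in the tournament of $\Lambda$. For calibrated ILFs, let $b(y,y')=\hat a_{s(y,y')}(y)$ and set $\eta=0$ below. In both cases $b(y,y')+b(y',y)=1$. Also $\mathbb E[b(y,y')\mid X,Y]$ lies in $[0,1]$, and is at least $1-\eta$ when $Y=y$.

Define the evidence of $g$ against $h$ by
$$L(h,g)=\mathbb E\big[\mathbf 1\{h(X)\ne g(X)\}\,\big(b(g(X),h(X))-\eta\big)\big],$$
and let $\hat L$ be its empirical version. The selection rule returns a minimizer $\hat h$ of $\max_{g\in\mathcal H}\hat L(h,g)$ over $h\in\mathcal H$.

Splitting on whether $h^*(X)=Y$ gives, for all $g$ and $h$,
$$L(h^*,g)\le(1-\eta)\mathrm{OPT},\qquad L(h,h^*)\ge(1-2\eta)\Pr\big(h^*(X)=Y\ne h(X)\big)-\eta\,\mathrm{OPT}.$$
The summands of $\hat L$ lie in an interval of length $R$, where $R=1$ for bounded ILFs and $R=2/\gamma$ for calibrated ILFs. By Hoeffding's inequality and a union bound, $|\hat L-L|\le R\varepsilon_m$ on all pairs with probability at least $1-\delta$.

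On that event, $L(\hat h,h^*)\le(1-\eta)\mathrm{OPT}+2R\varepsilon_m$. Therefore
$$\mathrm{err}(\hat h)\le\mathrm{OPT}+\Pr\big(h^*(X)=Y\ne\hat h(X)\big)\le\mathrm{OPT}+\frac{\mathrm{OPT}+2R\varepsilon_m}{1-2\eta}.\qquad∎$$

## B Proofs of Proposition 1 and Theorems 4 and 5

In this appendix, $X$ is constant.

### B.1 Proof of Proposition 1

Suppose $y$ and $y'$ have no witness. Let $z_s=1$ exactly when $s$ subsumes $y$ or $y'$. We check that $(y,z)$ is legal.

A label that subsumes a member of $\{y\}\cup\{s:z_s=1\}$ subsumes $y$ or $y'$. It is therefore a seen label, and belongs to the set. If two members were exclusive, one would contain $y$ and the other would be a seen label containing $y'$. The latter would be exclusive to $y$, and hence a witness.

By symmetry, $(y',z)$ is legal too. The point masses at these two pairs produce the same votes, so every learner has expected error at least $1/2$ on one of them. Take $\mathcal H$ to consist of the constants $y$ and $y'$. ∎

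### B.2 Lemmas

**Lemma 2 (Realization).** *Let $(Q_y)$ be two or more disjoint nonempty subcubes of $\{0,1\}^n$. Add one unseen label $\circ$ and one seen label. Then there is a separating graph in which $(y,z)$ is legal whenever $z\in Q_y$ and the extra seen label applies.*

*Proof.* Put $Q_\circ=\{0,1\}^n$, and take the ground set $\{(y,z):z\in Q_y\}$, including $y=\circ$. Represent each unseen label by its fiber, the seen label $s$ by $\{z_s=1\}$, and the extra seen label by $\{y\ne\circ\}$. These sets are nonempty and distinct, and every ground point is legal in the graph of their relations. Two disjoint subcubes fix some coordinate to opposite values, which gives a witness. The extra seen label is a witness for every pair involving $\circ$. ∎

The label $\circ$ never occurs as $Y$ below. The vote on the extra seen label is then independent of everything else, and we omit it.

**Lemma 3 (A hidden nonzero block).** *For each $\eta\in(0,1/2)$ there is a constant $K$ with the following property. Let $N,D\ge1$ be integers with $\kappa:=KD^{3/2}/\sqrt N\le1$. Then there are distributions $\mu,\mu_0$ on $\{0,1\}^N$ such that:*

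1. *$\mu(\mathbf 0)=0$ and $\mu_0(\mathbf 0)\ge1-\kappa$.*
2. *Under either distribution, each coordinate equals 1 with probability at most $\kappa$.*
3. *After independent $\eta$-flips, the two distributions are within total variation distance $4^{-D}$.*

*Proof.* Set
$$\sigma=\frac{1-2\eta}{\sqrt{\eta(1-\eta)}},\qquad c=\min\Big(1,\frac1{4\sigma\sqrt e}\Big),\qquad K=\frac8c,\qquad a=\frac1N,\qquad\tau=c\sqrt{D/N}.$$
Then $8D^2a/\tau=\kappa$ and $\tau\le\kappa/8$. In particular, $a\le\tau/8$.

Let $T_D$ be the Chebyshev polynomial. Let $p_0<\dots<p_D$ be the points of $[a,\tau]$ where $T_D\big(\frac{\tau+a-2p}{\tau-a}\big)=\pm1$. Lagrange interpolation gives weights $\lambda_i$, of sign $(-1)^i$, such that $f(0)=\sum_i\lambda_if(p_i)$ for all polynomials of degree at most $D$. Taking $f=1$ gives $\sum_i\lambda_i=1$. Taking $f$ to be the shifted Chebyshev polynomial gives
$$\sum_i|\lambda_i|=T_D\Big(\frac{\tau+a}{\tau-a}\Big)\le T_D(1+4a/\tau)\le\cosh\sqrt\kappa\le1+\kappa.$$
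Here we used $T_D(1+x)\le\cosh(D\sqrt{2x})$. So the positive weights total at least 1, and the negative weights total at most $\kappa/2$ in absolute value.

Let $\rho^\pm$ be the restriction of $\sum_{i:\,\pm\lambda_i>0}|\lambda_i|\,\mathrm{Ber}(p_i)^{\otimes N}$ to nonzero strings, and let $A^\pm$ be its mass. Each product measure gives the nonzero strings mass at least $1-1/e$. Hence $A^+\ge1/2$, and also $A^-\le\kappa/2$. Define
$$\mu=\rho^+/A^+,\qquad\mu_0=\big(\rho^-+(A^+-A^-)\,\delta_{\mathbf 0}\big)/A^+.$$
Claim 1 follows. Claim 2 follows from claim 1 for $\mu_0$. For $\mu$, each coordinate has mean at most $\tau/(1-1/e)\le\kappa$.

For claim 3, note that $A^+(\mu-\mu_0)=\sum_i\lambda_i\mathrm{Ber}(p_i)^{\otimes N}-\delta_{\mathbf 0}$. After flips, $\mathrm{Ber}(p)^{\otimes N}$ has density $\prod_l(1+\sigma p\chi_l)$ with respect to $\mathrm{Ber}(\eta)^{\otimes N}$, where the $\chi_l$ are the standardized coordinates. Products of distinct $\chi_l$ are orthonormal.

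In the density of the noisy signed measure, all terms of degree at most $D$ cancel. Its squared $L^2$ norm is therefore
$$\sum_{d>D}\binom Nd\sigma^{2d}\Big(\sum_i\lambda_ip_i^d\Big)^2\le4\sum_{d>D}\Big(\frac{eN\sigma^2\tau^2}d\Big)^d\le4\sum_{d>D}16^{-d}\le16^{-D}.$$
The $L^1$ norm is at most $4^{-D}$. Dividing by $2A^+\ge1$ proves claim 3. ∎

### B.3 Proof of Theorem 4

Use one selector bit and a block of $N=\lfloor(k-3)/2\rfloor$ bits. For $e\in\{0,1\}$ and $0\le i\le N$, the label $(e,i)$ requires the selector to equal $e$ and the first 1 of the block to be at position $i$. The case $i=0$ means that the block is zero. These are disjoint subcubes, so Lemma 2 applies. Let $\mathcal H$ consist of the constants $(0,0)$ and $(1,0)$.

Fix a small $\zeta>0$, and take the largest $D$ for which $\kappa\le\zeta$ in Lemma 3. Then $D=\Theta(k^{1/3})$. For small $c$ and large $k$ we have $m4^{-D}\le\zeta$.

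In world $e$, the selector is uniform. The block has distribution $\mu_0$ if the selector equals $e$, and $\mu$ otherwise. The two worlds give samples within total variation distance $m4^{-D}\le\zeta$.

In world $e$, the label $(e,0)$ has probability between $(1-\zeta)/2$ and $1/2$. Every other label has probability at most $\zeta$. Thus $\mathrm{OPT}\le(1+\zeta)/2$, and any output $q$ has error at least $1-q_{(e,0)}/2-\zeta$.

Since $q_{(0,0)}+q_{(1,0)}\le1$, some world $e$ has $\mathbb E\,q_{(e,0)}\le(1+\zeta)/2$. There the expected error is at least $3/4-2\zeta$. A deterministic output differs from $(e,0)$ with probability at least $(1-\zeta)/2$, and then has error at least $1-\zeta$. Taking $\zeta$ small in terms of $\alpha$ proves both statements. ∎

### B.4 Proof of Theorem 5

Fix $j\ge2$ and an integer $N\ge\max(1/\eta,j^2)$. There are $j$ *main* labels and $N$ *rare* labels.

- Each pair of main labels has its own comparison bit. The two labels force opposite values of it, and all other labels leave it free.
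- There is also a block of $N$ bits. Main labels force it to be zero, and rare label $i$ forces it to be the $i$-th unit vector.

These subcubes are disjoint, so Lemma 2 applies. Let $\mathcal H$ consist of the $j$ constant classifiers with main labels.

The votes have the same distribution in every world. The comparison bits follow a uniformly random ranking of the main labels. The block is the $i$-th unit vector, for an independent uniform $i$.

In world $y$, where $y$ is a main label, draw $I_j$ from App. A.3 independently. If $y$ is among the top $I_j$ labels of the ranking, set $Y=y$ and obtain $Z$ from $\Lambda$ by resetting the bits that $y$ forces. Otherwise let $Y$ be rare label $i$ and set $Z=\Lambda$. Then $\Pr(Y=y)=n_j/j$.

Given $Y=y$, each block vote is wrong with probability $1/N\le\eta$. By (4), the vote comparing $y$ with any given rival is wrong with probability
$$\frac{\mathbb E\binom{I_j}2/(j(j-1))}{n_j/j}=\eta.$$
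No other vote is ever wrong, so the ILFs are $\eta$-bounded.

Every world has $\mathrm{OPT}=1-n_j/j$. Averaged over the $j$ worlds, each label has probability at most $n_j/j^2$. The output has the same distribution in all worlds, so in one of them its expected error is at least $1-n_j/j^2$. The ratio of this to $\mathrm{OPT}$ is the $j$-th term of (3). Choose $j$ so that this term exceeds $\alpha$.

For deterministic outputs take $j=2$, so that $1/\mathrm{OPT}=1+\frac1{1-2\eta}$. In one world $y$, the output differs from $y$ with probability at least $1/2$, and then has error at least $1-1/N$. Take $N$ large. ∎

## C Proof of Theorem 1

### C.1 Proof of Part (a)

Let $W_y=\{s(y,y'):y'\ne y\}$. Let $v_y$ count the $s\in W_y$ for which $Z_s$ differs from the value forced by $y$. Then $v_Y=0$, and $v_y\ge1$ for $y\ne Y$.

Put $\theta=1/\sqrt{kD}$ and $P(u)=T_D(2e^\theta u-1)$. Since $T_D$ is convex on $[1,\infty)$ and $T_D'(1)=D^2$, we have $A:=P(1)\ge1+2\theta D^2$. Also $|P|\le1$ on $[0,e^{-\theta}]$. Hence $F_y=(A-P(e^{-\theta v_y}))/(A-1)$ satisfies
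$$\mathbf 1\{y\ne Y\}\le F_y\le\big(1+\sqrt k/D^{3/2}\big)\mathbf 1\{y\ne Y\}.\tag{5}$$

For $0\le d\le D$ and $u=e^{-d\theta}$, the product
$$\prod_{s\in W_y}\big(u+(1-u)\hat a_s(y)\big)$$
has mean $u^{v_y}$ given $(X,Y,Z)$. Each factor has conditional second moment at most $1+(D\theta/\gamma)^2$. So the product has second moment at most $\exp(kD^2\theta^2/\gamma^2)=e^{D/\gamma^2}$.

The roots of $P$ are positive, so its coefficients alternate in sign. Their absolute values sum to $|P(-1)|=T_D(1+2e^\theta)\le13^D$. Moreover $1/(A-1)\le\sqrt k/2$. Substituting the products for the monomials of $P$ thus gives a conditionally unbiased estimate $\hat F_y$ of $F_y$ with
$$\mathbb E[\hat F_y^2\mid X,Y,Z]\le V:=k\,e^{(6+\gamma^{-2})D}.$$

Let the cost $c(y)$ be $\hat F_y$ clipped to $[-4V/\varepsilon,4V/\varepsilon]$. Clipping changes the conditional mean by at most $\varepsilon/4$. By Bernstein's inequality and a union bound, the stated sample size puts every average empirical cost within $\varepsilon/4$ of its mean, with probability at least $1-\delta$. Every minimizer $\hat h$ then has $\mathbb EF_{\hat h(X)}\le\mathbb EF_{h^*(X)}+\varepsilon$. Now apply (5). ∎

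### C.2 Proof of Part (b)

**Step 1: the graph.** Use three blocks of $N=\lfloor(k-1)/3\rfloor$ bits, indexed by $l\in\mathbb Z_3$. For $1\le i\le N$, the label $(l,i)$ requires the first 1 of block $l$ to be at position $i$, and block $l+1$ to be zero. These subcubes are disjoint, and Lemma 2 adds the label $\circ$.

When block $l$ is nonzero, let $f_l$ be the label $(l,i)$ given by its first 1. Suppose block $l+2$ is zero. If block $l+1$ is nonzero, the string has label $f_{l+1}$. If only block $l$ is nonzero, it has label $f_l$.

**Step 2: the distribution.** Apply Lemma 3 with $D=\lceil\log_4(40mk)\rceil$. For a suitable $C_\eta$ we have $\kappa\le\omega/2\le1/4$. Write $\mu_0=(1-\rho)\delta_{\mathbf 0}+\rho\nu$, where $\rho\le\kappa$ and $\nu$ is a distribution on nonzero strings.

Let $[\mu',\mu'']_l$ denote independent blocks $l$ and $l+1$ with distributions $\mu'$ and $\mu''$, with block $l+2$ zero. Draw $l$ uniformly. Then draw $Z$ and two labels $g,b$ from one row of this table.

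| Probability | $Z$ | $g$ | $b$ |
|---|---|---|---|
| $1/(1+2\rho)$ | $[\mu,\mu]_l$ | $f_{l+1}$ | $f_l$ |
| $\rho/(1+2\rho)$ | $[\nu,\mu]_l$ | $\circ$ | $f_{l+1}$ |
| $\rho/(1+2\rho)$ | $[\mu,\nu]_l$ | $f_l$ | $\circ$ |

In every row $Y=f_{l+1}$, and the votes are independent $\eta$-flips of $Z$.

Put $R=40k$ and $J=100\cdot2^R$. The features are $X=(g,b,\xi_1,\dots,\xi_J)$, where the $\xi_j$ are independent fair bits. The class consists of $h_0(X)=g$ and classifiers $h_1,\dots,h_J$, where $h_j(X)$ is $b$ if $\xi_j=1$ and $g$ otherwise. Then
$$\mathrm{err}(h_0)\le2\rho\le\omega,\qquad\mathrm{err}(h_j)\ge\frac1{2(1+2\rho)}\ge\frac13\quad(j\ge1).$$
It suffices to show that, with probability at least $1/4$, some $h_j$ with $j\ge1$ costs no more than $h_0$.

**Step 3: $(\Lambda,g)$ and $(\Lambda,b)$ have nearly the same distribution.** Write $\langle Q,f\rangle$ for the distribution of $(\Lambda,f(Z))$ when $Z\sim Q$. Let $M_l$ be this distribution for $f=f_l$ when block $l$ follows $\mu$ and the other blocks are zero.

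In the first row, replace $\mu$ by $\mu_0$ in the block that $f$ does not read. By Lemma 3, each of the following holds up to $\ell_1$ error $2\cdot4^{-D}$:
$$\begin{aligned}\langle[\mu,\mu]_l,f_{l+1}\rangle&\approx(1-\rho)M_{l+1}+\rho\langle[\nu,\mu]_l,f_{l+1}\rangle,\\\langle[\mu,\mu]_l,f_l\rangle&\approx(1-\rho)M_l+\rho\langle[\mu,\nu]_l,f_l\rangle.\end{aligned}$$
Add the other rows and sum over $l\in\mathbb Z_3$. On labels other than $\circ$, the distributions of $(\Lambda,g)$ and $(\Lambda,b)$ are then both within $\ell_1$ distance $2\cdot4^{-D}$ of
$$\frac1{3(1+2\rho)}\sum_l\Big((1-\rho)M_l+\rho\langle[\nu,\mu]_l,f_{l+1}\rangle+\rho\langle[\mu,\nu]_l,f_l\rangle\Big).$$
The two distributions have the same $\Lambda$-marginal. So their parts on $\circ$ differ by at most $4\cdot4^{-D}$ in $\ell_1$. Their total variation distance is therefore at most $4^{1-D}$.

**Step 4: cycles.** For each vote vector $\lambda$, view $\Pr(\Lambda=\lambda,g=y,b=y')$ as a flow on the edges $y\to y'$. Decompose it into simple cycles and simple paths, with total path weight equal to the total positive excess of the vertices. Summed over $\lambda$, this excess is the total variation distance of Step 3. A path has fewer than $k$ edges, so paths carry probability at most $k4^{1-D}\le1/(10m)$.

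We can thus generate each $(\Lambda_t,g_t,b_t)$ by first drawing $\Lambda_t$ together with a cycle or path, and then drawing a uniform edge of it. With probability at least $0.9$, all $m$ examples receive cycles.

Condition on such an outcome of the first stage, and on the costs. The costs do not depend on which edges are drawn. So the differences $G_t=c_t(b_t)-c_t(g_t)$ are independent, and each is uniform on a list of at most $k$ numbers that sum to zero. The cost of $h_j$ minus that of $h_0$ is $\sum_t\xi_{j,t}G_t$.

**Step 5: a bad classifier is at least as cheap.** Order the examples so that the largest absolute values in their lists are nonincreasing. Call the first $\min(R,m)$ examples the *head* and the rest the *tail*. Let $M$ be the largest absolute value in any tail list, with $M=0$ if the tail is empty.

*The head.* We claim that $\sum_{\text{head}}(-G_t)_+\ge6M$ with probability at least $0.96$. This is trivial if $M=0$. Otherwise the negative entries of each head list total at least $M$ in absolute value. So the $R$ independent variables $\min((-G_t)_+/M,1)$ each have mean at least $1/k$. Their sum has mean at least 40, and variance at most its mean. By Chebyshev's inequality, it is below 6 with probability at most $40/34^2<0.04$.

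*The tail.* Let $S=\sum_{\text{tail}}\xi_tG_t$ for independent fair bits $\xi_t$, and let $v$ be its standard deviation. The summands are independent, centered and bounded by $M$.

- If $v\le6M$, Cantelli's inequality gives $\Pr(S\le6M)\ge1/2$.
- If $v>6M$, the Berry–Esseen theorem with constant $0.56$ (Shevtsova, 2010) gives $\Pr(S\le0)\ge\frac12-0.56\,v^{-3}\sum_{\text{tail}}\mathbb E|\xi_tG_t|^3\ge\frac12-0.56\,M/v>0.4$.

In either case $\Pr(S\le6M)\ge0.4$. Hence, with probability at least $1/3$ over the tail values $G_t$, the conditional probability over $\xi$ that $S\le6M$ is at least $0.1$.

The head and tail events are independent, so both hold with probability at least $0.32$. Fix values $G_t$ for which they do. Each $h_j$ with $j\ge1$ then has, independently, probability at least $0.1\cdot2^{-R}$ of selecting exactly the negative $G_t$ in the head and having tail sum at most $6M$. Such an $h_j$ costs no more than $h_0$. At least one exists with probability at least $1-e^{-10}$.

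The overall probability is at least $0.9\cdot0.32\cdot(1-e^{-10})>1/4$. ∎
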